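\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dc}{d_{\mathrm{cyc}}}
\newcommand{\dd}{d_{\mathrm{dih}}}
\newcommand{\dpr}{d_{\mathrm{proj}}}

\begin{document}

\title{The Price of Projection in Multi-Reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In projected multi-reference alignment (MRA), a signal of odd length $p$ is shifted at random, added to its mirror image, and observed in noise of variance $\sigma^2$. Balanov, Katz, Bendory and Edidin recovered generic signals by reducing the first three moments of this model to those of dihedral MRA. We ask whether the projection costs anything beyond a reflection, and answer this for all signals and all moment orders. We prove that the projected moments carry exactly the mean and the real parts of the Fourier monomials indexed by minimal zero-sum sequences. It follows that the two models are equivalent through order five. From order six on, the projection can hide the relative handedness of different parts of the spectrum. Among identifiable signals that are determined by $d\ge6$ dihedral moments, the worst-case number of projected moments needed is $\Theta(d\log p/\log d)$. In particular, a sample complexity of $\sigma^{12}$ can become $\sigma^{\Theta(\log p)}$. For generic phases the exponent at most doubles, and this is also sharp. Finally, we describe all pairs of signals with the same projected distribution: every dihedral orbit is identifiable if and only if $p$ is a prime power.
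\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) is the problem of estimating a signal from noisy copies, each moved by an unknown group element~\cite{bandeira2023,bandeira2020,bendory2018,perry2019}. It is a solvable model for single-particle cryogenic electron microscopy (cryo-EM). Its high-noise theory is organized around moments: if $d$ moments are needed to determine an orbit, then the number of observations must grow like $\sigma^{2d}$, where $\sigma^2$ is the noise variance~\cite{abbe2018,bandeira2023}.

Cryo-EM images are also projections, and projections do not reveal the handedness of a molecule~\cite{rosenthal2003}. It is tempting to regard this as the only loss, and so to model a projection by adding a reflection to the group. We test this idea in a model where it can be tested exactly.

\paragraph{The projected multi-reference alignment model.}
Let $p=2q+1$, and let $\theta$ be a real signal on $\Z/p$. In the projected model of~\cite{bandeira2023}, one observes
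\begin{equation}\label{eq:model}
    y_i=\Pi(R_{\ell_i}\theta)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $R_{\ell_i}$ is a uniformly random cyclic shift, $\xi_i$ is Gaussian noise, and $(\Pi v)[j]=v[j]+v[-j]$ for $j=1,\dots,q$. Since $\Pi$ does not distinguish a signal from its mirror image, the most one can recover is the orbit of $\theta$ under the dihedral group $D_{2p}$.

\paragraph{Moment-based recovery.}
Balanov, Katz, Bendory and Edidin~\cite{source} proved that three moments of~\eqref{eq:model} determine a generic dihedral orbit for $p\ge7$. Independently, Weicht and Wein~\cite{weicht2026} gave a third-moment algorithm for a version of the model whose length is a power of two, under a rank conjecture that can be checked for each length. Both results concern generic signals with full spectrum. Other signals can require many more moments, even without projection~\cite{bandeira2020,perry2019}. For cyclic MRA, the number required is governed by the zero-sum sequences in the Fourier support, as in the invariant theory of abelian groups~\cite{blumsmith2023,blumsmith2026,domokos2017}. We know of no corresponding description for the projected model beyond order three.

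\paragraph{Connection with dihedral MRA.}
In dihedral MRA~\cite{bendory2022,edidin2024}, the signal is shifted and reflected at random but is not projected. The key step of~\cite{source} is that the projected moments of order at most three contain the dihedral ones; a related comparison is~\cite[Lemma~6.5]{weicht2026}. In tomography, Balanov, Bendory and Edidin~\cite{balanov2026} showed that $m$-dimensional projections preserve the moments of order at most $m$, and asked what remains visible at higher orders. These results identify ranges in which projection is harmless. They leave open the question studied here: \emph{how much harder can a signal be to recover in projected MRA than in dihedral MRA?}

\paragraph{Main results.}
For a sequence $U=(k_1,\dots,k_d)$ of nonzero frequencies, put $z_U=\hat\theta[k_1]\cdots\hat\theta[k_d]$. Apart from the mean, the moments up to order $L$ in the three models are equivalent to the following data, where $U$ has length at most $L$:
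\[
\begin{array}{c|c|c}
\text{Model}&\text{Data}&\text{Sequences }U\\ \hline
\text{cyclic}& z_U&\text{minimal zero-sum}\\
\text{dihedral}&\re z_U&\text{all zero-sum}\\
\text{projected}&\re z_U&\text{minimal zero-sum}
\end{array}
\]
The first two rows are standard. The third is Theorem~\ref{thm:structure}.

The last two rows first differ at order six. If $U$ and $V$ are zero-sum triples, the dihedral model sees $\re(z_Uz_V)$, and hence $\im z_U\im z_V$. The sign of this product is the relative handedness of the two triples. The projected model sees it only through minimal sequences that link one triple to the other, and such sequences may be long or may not exist. We determine how long they can be. The formal statements are Theorems~\ref{thm:ident} and~\ref{thm:price}.

\begin{thm}[Informal theorem]
Suppose that $d$ moments determine an orbit in dihedral MRA. If $d\le5$, then $d$ projected moments determine it too. If $6\le d\le p$, then the worst identifiable signal requires $\Theta(d\log p/\log d)$ projected moments. All signals are identifiable in the projected model exactly when $p$ is a prime power.
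\end{thm}

The logarithmic loss requires special phases. For generic phases on a prescribed support, the loss for an identifiable signal is at most a factor of two, and this factor is sharp (Theorem~\ref{thm:generic}). In statistical terms, the worst case reads as follows.

\begin{corollary}[High-noise sample-complexity gap]\label{cor:sample}
Fix an odd $p\ge17$ and let $\sigma\to\infty$. There is a signal, identifiable in the projected model, whose orbit can be recovered from $n\gg\sigma^6$ cyclic observations or from $n\gg\sigma^{12}$ dihedral observations, but not from $n\ll\sigma^{2\lfloor\frac14\log_2p\rfloor}$ projected observations. Conversely, every identifiable signal that is determined by three cyclic moments can be recovered from $n\gg\sigma^{2\log_2p+6}$ projected observations.
\end{corollary}

The main tool is a linking lemma for minimal zero-sum sequences. It is modeled on the fact that, in a matroid, two elements joined by a chain of overlapping circuits lie in one circuit~\cite{whitney1935}. We need in addition a sharp bound on length. Reflecting only one part of a signal is analogous to transposing one block of a matrix without changing its principal minors~\cite{loewy1986}.

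\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the three models and expresses their moments in Fourier coordinates. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:finite} derives the statistical consequences and gives a small example. Section~\ref{sec:discussion} treats the continuous model, where we obtain the exact leading constant for signals determined by their bispectrum, and lists open problems.

\section{Preliminaries}\label{sec:prelim}

This section sets up the comparison between the models and reduces it to a question about odd functions on the Fourier support.

\subsection{The three observation models}

Throughout, $p=2q+1\ge3$ and $\theta\in\R^p$ is a nonconstant signal on $\Z/p$. The shifts $(R_\ell\theta)[m]=\theta[m-\ell]$ and the reflection $(J\theta)[m]=\theta[-m]$ generate $D_{2p}$.

\begin{problem}[Cyclic, dihedral and projected MRA]
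Let $\ell\in\Z/p$ and $\gamma\in D_{2p}$ be uniformly distributed, and put
\[
    X_{\mathrm{cyc}}=R_\ell\theta,\qquad X_{\mathrm{dih}}=\gamma\cdot\theta,\qquad X_{\mathrm{proj}}=\Pi(R_\ell\theta).
\]
In model $\mathsf m$ we observe $n$ independent copies of $X_{\mathsf m}+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X_{\mathsf m}$. The target is the cyclic orbit of $\theta$ in the first model, and its dihedral orbit in the other two.
\end{problem}

\begin{definition}[Recovery order]
The $d$-th moment in model $\mathsf m$ is $T^{(d)}_{\mathsf m}(\theta)=\E X_{\mathsf m}^{\otimes d}$. The \emph{recovery order} $d_{\mathsf m}(\theta)$ is the least $L$ such that every $\theta'\in\R^p$ with the same moments as $\theta$ up to order $L$ lies in the target orbit. We set $d_{\mathsf m}(\theta)=\infty$ if there is no such $L$. We call $\theta$ \emph{identifiable} if $\dpr(\theta)<\infty$.
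\end{definition}

Since $\Pi J=\Pi$, the vectors $\Pi X_{\mathrm{dih}}$ and $X_{\mathrm{proj}}$ have the same distribution. Hence $\dd\le\dpr$.

\subsection{Population moments in Fourier coordinates}

We use the transform $\hat\theta[k]=p^{-1/2}\sum_m\theta[m]e^{-2\pi ikm/p}$. The shift $R_\ell$ multiplies $\hat\theta[k]$ by $e^{-2\pi ik\ell/p}$, and $J$ conjugates it.

\begin{definition}[Relations and atoms]
A \emph{relation} is a finite sequence $U$ of nonzero elements of $\Z/p$ whose sum is zero. Repetitions are allowed, and order is ignored. An \emph{atom} is a nonempty relation with no proper nonempty subsequence of sum zero. We write $|U|$ for the length of $U$, and $z_U(\theta)$ for the product of $\hat\theta[k]$ over its terms.
\end{definition}

Every relation splits into atoms. An atom has length at most $p$, because its partial sums are distinct. The atoms of length two are the pairs $(k,-k)$, whose monomials are $|\hat\theta[k]|^2$. A longer atom never contains both $k$ and $-k$.

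\begin{lem}[Unprojected moments]\label{lem:unproj}
Let $\theta$ and $\theta'$ have the same mean. Their cyclic moments agree up to order $L$ if and only if $z_U(\theta)=z_U(\theta')$ for all atoms with $|U|\le L$. Their dihedral moments agree up to order $L$ if and only if $\re z_U(\theta)=\re z_U(\theta')$ for all relations with $|U|\le L$.
\end{lem}

\begin{proof}
Averaging a product of Fourier coefficients over all shifts preserves it if the frequencies sum to zero, and annihilates it otherwise. Averaging also over the reflection takes the real part. Zero frequencies contribute powers of the real number $\hat\theta[0]$, and the monomial of a relation is a product of monomials of atoms.
\end{proof}

For the projected model we use the Fourier-cosine coefficients of~\cite{source},
\[
    C_\ell[k]=\hat\theta[k]e^{-2\pi ik\ell/p}+\hat\theta[-k]e^{2\pi ik\ell/p}=C_\ell[-k],\qquad k\ne0.
\]
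By~\cite[Section~2.2]{source},
\[
    \Pi(R_\ell\theta)=\frac{2\hat\theta[0]}{\sqrt p}\mathbf 1+\frac1{\sqrt p}A\,(C_\ell[k])_{k=1}^q,
\]
where the matrix $A=(2\cos(2\pi jk/p))_{j,k=1}^q$ is invertible. Since $C_\ell$ has mean zero, the projected moments up to order $L\ge1$ are equivalent to $\hat\theta[0]$ together with the numbers
\begin{equation}\label{eq:MU}
    M_U(\theta):=\frac1p\sum_{\ell\in\Z/p}\prod_{e\in E}C_\ell[k_e]
    =\sum_{\substack{\varepsilon\in\{\pm1\}^E\\ \sum_e\varepsilon_ek_e=0}}\ \prod_{e\in E}\hat\theta[\varepsilon_ek_e],
\end{equation}
where $U=(k_e)_{e\in E}$ runs over the sequences of at most $L$ nonzero frequencies.

In each model, the first two moments are thus equivalent to the mean and the Fourier magnitudes. In particular, all three recovery orders are at least three.

\subsection{Phase functions}

Let $\Omega=\{k\ne0:\hat\theta[k]\ne0\}$ be the \emph{support} of $\theta$, and let $\T=\R/2\pi\Z$. The phases form an odd function $\phi:\Omega\to\T$. For an odd function $f$ from $\Omega$ to an abelian group and a sequence $U$ in $\Omega$, let $f(U)$ be the sum of $f$ over the terms of $U$. A relation $U$ \emph{detects} $f$ if $f(U)\ne0$, and $f$ is \emph{trivial} if no relation detects it. An atom that detects an odd function has length at least three. We will use the integer-valued odd functions
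\[
    \iota_k=\mathbf 1_{\{k\}}-\mathbf 1_{\{-k\}}.
\]
An atom of length at least three detects $\iota_k$ exactly when it contains $k$ or $-k$.

\begin{lem}[Phase tests]\label{lem:tests}
Let $\theta'$ have the same mean and magnitudes as $\theta$, let $\phi'$ be its phase function, and put
\begin{equation}\label{eq:fg}
    f=\phi-\phi',\qquad g=\phi+\phi'.
\end{equation}
\begin{enumerate}
\item The signal $\theta'$ is a shift of $\theta$ if and only if $f$ is trivial. It is a shift of $J\theta$ if and only if $g$ is trivial.
\item For a relation $U$ in $\Omega$, we have $\re z_U(\theta)\ne\re z_U(\theta')$ if and only if $U$ detects both $f$ and $g$.
\item For $d\ge2$, we have $\dc(\theta)\le d$ if and only if every nontrivial odd function $\Omega\to\T$ is detected by an atom of length at most $d$.
\end{enumerate}
\end{lem}

\begin{proof}
A trivial odd function $\Omega\to\T$ defines a homomorphism on the subgroup generated by $\Omega$, and this extends to $\Z/p$. The trivial functions are therefore those of the form $k\mapsto2\pi k\ell/p$, which gives (1). Part (2) holds because $\cos x=\cos y$ exactly when $x=\pm y$ in $\T$. Every odd function $\Omega\to\T$ equals $\phi-\phi'$ for some $\theta'$, so (3) follows from (1) and Lemma~\ref{lem:unproj}.
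\end{proof}

In particular, $\dc$ depends only on the support, and $\dc\le p$.

\begin{lem}[Cyclic and dihedral orders]\label{lem:compare}
\leavevmode
\begin{enumerate}
\item We have $\dd\le2\dc$. If some atom of length three has a non-real monomial, then $\dd\le\dc+3$.
\item If some atom of length at most $\dd$ has a non-real monomial, then $\dc\le\dd$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\theta'\notin D_{2p}\cdot\theta$ have the same mean and magnitudes as $\theta$. There are atoms $U$ and $V$ of length at most $\dc$ that detect $f$ and $g$, respectively. One of $U$, $V$ and their concatenation detects both. Since $f+g=2\phi$, an atom with a non-real monomial detects at least one of $f$ and $g$, so it can serve as $U$ or as $V$.

(2) If $\theta'$ has the same cyclic moments as $\theta$ up to order $\dd$, then it has the same dihedral moments up to that order, so $\theta'\in D_{2p}\cdot\theta$. It is not a shift of $J\theta$, since $J$ changes the non-real monomial.
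\end{proof}

\begin{definition}[Components and chirality]
Join two elements of $\Omega$ if their orders in $\Z/p$ have a common prime factor. The connected components $\Omega_1,\dots,\Omega_m$ of this graph are the \emph{components} of $\Omega$. Write $\theta=\theta_0+\theta_1+\dots+\theta_m$, where $\theta_0$ is constant and $\hat\theta_i$ is supported on $\Omega_i$. We call $\theta_i$ \emph{chiral} if $J\theta_i$ is not a shift of $\theta_i$.
\end{definition}

The subgroups generated by different components have coprime orders. Hence every atom in $\Omega$ lies in a single component.

\section{Main results}\label{sec:main}

We first identify the information in the projected moments of every order.

\begin{thm}[The projected moments]\label{thm:structure}
Let $L\ge1$ and $\theta,\theta'\in\R^p$. The projected moments of $\theta$ and $\theta'$ agree up to order $L$ if and only if $\hat\theta[0]=\hat\theta'[0]$ and
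\[
    \re z_U(\theta)=\re z_U(\theta')\qquad\text{for every atom $U$ with $|U|\le L$.}
\]
For $L\le5$, this holds if and only if their dihedral moments agree up to order $L$.
\end{thm}

The next theorem describes what no amount of projected data can reveal.

\begin{thm}[Identifiability]\label{thm:ident}
A signal $\theta'$ has the same projected distribution as $\theta$ if and only if
\begin{equation}\label{eq:class}
    \theta'=\theta_0+\gamma_1\cdot\theta_1+\dots+\gamma_m\cdot\theta_m
    \qquad\text{for some }\gamma_1,\dots,\gamma_m\in D_{2p}.
\end{equation}
If $c\ge1$ of the $\theta_i$ are chiral, these signals form $2^{c-1}$ dihedral orbits; if none is chiral, they form one orbit. Every signal in $\R^p$ is identifiable if and only if $p$ is a prime power.
\end{thm}

For identifiable signals, we measure the price of projection by
\[
    \mathcal P(p,d)=\max\{\dpr(\theta):\ \theta\in\R^p\text{ is identifiable and }\dd(\theta)\le d\}.
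\]

\begin{thm}[The price of projection]\label{thm:price}
Let $p$ be odd.
\begin{enumerate}
\item If $\dd(\theta)\le5$, then $\dpr(\theta)=\dd(\theta)$.
\item For $6\le d\le p$,
\[
    \frac1{48}\,\frac{d\log p}{\log d}\ \le\ \mathcal P(p,d)\ \le\ 15\,\frac{d\log p}{\log d}.
\]
\item If $\theta$ is identifiable and $\dc(\theta)=3$, then $\dd(\theta)\le6$ and $\dpr(\theta)\le\log_2p+3$. For $p\ge17$, some such signal has $\dpr(\theta)\ge\lfloor\frac14\log_2p\rfloor$.
\end{enumerate}
\end{thm}

\begin{thm}[Generic phases]\label{thm:generic}
Suppose that $\Omega$ has one component, and that $z_U(\theta)\notin\R$ for every atom $U$ in $\Omega$ with $3\le|U|\le\dc(\theta)$. Then
\[
    \dc(\theta)\le\dd(\theta)\le\dpr(\theta)\le2\dc(\theta)-2.
\]
For every odd $h\ge5$ there is a support in $\Z/h^3$ on which almost all phases give $\dc=h+1$, $\dd\le h+4$ and $\dpr=2h$.
\end{thm}

The hypothesis on monomials holds for almost all phases on any support. For the same reason, if there are two or more components, then almost all phases give a signal that is not identifiable.

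The proofs have three parts. We first show how to merge a chain of overlapping atoms into one atom, which gives Theorem~\ref{thm:structure}. We then use this to define a distance on the support, and bound its range by a packing argument. Finally, we construct supports on which that bound is attained up to a constant. Section~\ref{sec:proofs} assembles the remaining theorems.

\subsection{From moments to atoms}

Given a sequence $(k_e)_{e\in E}$, we identify a subset of $E$ with the subsequence that it indexes.

\begin{lem}[Linking]\label{lem:link}
Let $f$ and $g$ be odd functions on $\Omega$, and let $(k_e)_{e\in E}$ be a sequence in $\Omega$. Suppose that $V_1,\dots,V_t\subseteq E$ are atoms, that $V_i\cap V_{i+1}\ne\emptyset$ for $i<t$, that $V_1$ detects $f$, and that $V_t$ detects $g$. Then some atom $U$ in $\Omega$ with $|U|\le|E|$ detects both $f$ and $g$. If $E$ is not itself an atom, we may take $|U|\le|E|-1$.
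\end{lem}

\begin{proof}
We use induction on $|E|$. Choose a chain as in the statement with $t$ minimal. If $t=1$, take $U=V_1$. Suppose that $t\ge2$. By minimality, $V_i\cap V_j=\emptyset$ for $|i-j|\ge2$, only $V_1$ detects $f$, and only $V_t$ detects $g$.

Let $P_i$ be the set of indices that lie in $V_i$ and in no other member of the chain. Let $W$ be the sequence, indexed by $P_1\cup\dots\cup P_t$, whose term at $e\in P_i$ is $(-1)^{i-1}k_e$. The overlaps cancel in an alternating sum, so
\[
    F(W)=\sum_{i=1}^t(-1)^{i-1}F(V_i)
\]
for every odd function $F$. Taking $F(k)=k$ shows that $W$ is a relation. Taking $F=f$ and $F=g$ shows that it detects both. Moreover $|W|\le|E|-1$, since $W$ omits $V_1\cap V_2$.

Split $W$ into atoms. One of them detects $f$; let $Z$ be its index set. Let $j$ be the largest index with $Z\cap P_j\ne\emptyset$. Then $j\ge2$, because $P_1$ is a proper subset of the atom $V_1$. Define a new sequence on $E'=Z\cup V_j\cup\dots\cup V_t$ by
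\[
    k'_e=(-1)^{i-j}k_e\quad(e\in Z\cap P_i),\qquad
    k'_e=k_e\quad(e\in V_j\cup\dots\cup V_t).
\]
The two rules overlap only on $Z\cap P_j$, where they agree. In the new sequence, $Z$ indexes the chosen atom or its negative. Thus $Z,V_j,\dots,V_t$ is a chain as in the statement. If $E'\ne E$, the induction hypothesis gives the required atom, of length at most $|E'|\le|E|-1$.

Suppose that $E'=E$. The set $V_1\cap V_2$ is disjoint from $Z$ and from $V_3,\dots,V_t$, so $j=2$. The set $P_1$ is disjoint from $V_2,\dots,V_t$, so $P_1\subseteq Z$. Since $Z$ has sum zero in $W$,
\[
    \sum_{e\in P_1}k_e=\sum_{e\in Z\cap P_2}k_e .
\]
Hence $(Z\cap P_2)\cup(V_1\cap V_2)$ has the same sum as $V_1=P_1\cup(V_1\cap V_2)$, namely zero. It is a nonempty subset of the atom $V_2$, so it equals $V_2$. This leaves no room for an intersection $V_2\cap V_3$. Therefore $t=2$ and $Z=P_1\cup P_2$. So $W$ is itself an atom, and we take $U=W$.
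\end{proof}

\begin{corollary}[Gluing two atoms]\label{cor:glue}
Suppose that an atom $U_1$ detects $f$, an atom $U_2$ detects $g$, and the two share a frequency up to sign. Then some atom of length at most $|U_1|+|U_2|-2$ detects both.
\end{corollary}

\begin{proof}
Replace $U_2$ by $-U_2$ if necessary, and identify one common term. The resulting sequence has length $|U_1|+|U_2|-1$. It properly contains $U_1$, so it is not an atom. Apply Lemma~\ref{lem:link}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The number $M_U$ in~\eqref{eq:MU} does not change when terms of $U$ are negated, and it vanishes identically unless some choice of signs gives a relation. It therefore suffices to consider relations $U=(k_e)_{e\in E}$. Negating the terms in $I\subseteq E$ gives a relation exactly when $2\sum_{e\in I}k_e=0$. Since $p$ is odd,
\begin{equation}\label{eq:subsets}
    M_U(\theta)=\sum_{\substack{I\subseteq E\\ \sum_{e\in I}k_e=0}}\overline{z_I(\theta)}\,z_{E\setminus I}(\theta).
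\end{equation}
If $U$ is an atom, then $M_U=2\re z_U$. This proves necessity.

For sufficiency we may assume that $L\ge2$. The atoms $(k,-k)$ show that $\theta$ and $\theta'$ have the same magnitudes. Define $f$ and $g$ by~\eqref{eq:fg}. By hypothesis, no atom of length at most $L$ detects both. Let $U$ be a relation with $|U|\le L$. If a term of $U$ lies outside $\Omega$, then $M_U$ vanishes for both signals, so assume that $U$ lies in $\Omega$.

Join two indices in $E$ if they belong to a common atom $V\subseteq E$, and call the connected components \emph{blocks}. Every zero-sum subset of $E$ is a disjoint union of atoms. So a subset has sum zero exactly when its intersection with each block has sum zero. By~\eqref{eq:subsets}, $M_U$ is the product of the corresponding numbers for the blocks. We may thus assume that $E$ is a single block.

Any two atoms in $E$ are now joined by a chain of overlapping atoms. By Lemma~\ref{lem:link}, either no atom in $E$ detects $f$, or no atom in $E$ detects $g$. In the first case $z_I(\theta')=z_I(\theta)$ for every zero-sum $I\subseteq E$. In the second case $z_I(\theta')=\overline{z_I(\theta)}$ for every such $I$. Since $M_U$ is real,~\eqref{eq:subsets} gives $M_U(\theta')=M_U(\theta)$ in both cases.

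Finally, a relation $U$ of length at most five that is not an atom consists of a pair $(k,-k)$ and one further atom $V$. Then $\re z_U=|\hat\theta[k]|^2\re z_V$. The last assertion follows from Lemma~\ref{lem:unproj}.
\end{proof}

By Lemma~\ref{lem:tests}, two signals with the same mean and magnitudes first differ in their projected moments at the length of the shortest atom that detects both $f$ and $g$. We now bound that length.

\subsection{Propagation along the support}

For $d\ge3$, let $\Gamma_d$ be the graph on $\Omega$ in which two frequencies are adjacent if their orders have a common prime factor and both occur, up to sign, in one atom of length at most $d$ in $\Omega$.

\begin{lem}[Connectivity]\label{lem:connected}
If $\Omega$ has one component and $\dc(\theta)\le d$, then $\Gamma_d$ is connected.
\end{lem}

\begin{proof}
Suppose that $\Omega$ splits into nonempty sets $\Omega'$ and $\Omega''$ with no edge between them. Both sets are closed under negation. In an atom of length at most $d$, the terms from $\Omega'$ and the terms from $\Omega''$ generate subgroups of coprime orders. Each of the two partial sums therefore vanishes, so the atom lies in one of the two sets.

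Let $F(k)=2\pi k/p$ on $\Omega'$ and $F=0$ on $\Omega''$. No atom of length at most $d$ detects $F$, so $F$ is trivial by Lemma~\ref{lem:tests}(3). On the other hand, there are $x\in\Omega'$ and $y\in\Omega''$ whose orders have a common prime factor. Then $ax=-by\ne0$ for some positive integers $a$ and $b$. The relation formed by $a$ copies of $x$ and $b$ copies of $y$ detects $F$, a contradiction.
\end{proof}

\begin{proposition}[A short atom detects both functions]\label{prop:upper}
Let $3\le d\le p$ and $\dc(\theta)\le d$. Let $f,g:\Omega\to\T$ be odd functions whose restrictions to some component are both nontrivial. Then some atom of length at most $15\,d\log_dp$ detects both. If $d=3$, there is such an atom of length at most $\log_2p+3$.
\end{proposition}

\begin{proof}
Atoms stay within components, so the criterion of Lemma~\ref{lem:tests}(3) passes to each component. We may therefore assume that $\Omega$ has only one.

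\emph{Levels.} Define the \emph{level} $\rho(k)$ of $k\in\Omega$ to be the least length of an atom that detects $f$ and contains $k$. Thus $\rho(k)=\rho(-k)$. If $k$ and $k'$ occur up to sign in an atom $V$, then
\begin{equation}\label{eq:lipschitz}
    \rho(k')\le\rho(k)+|V|-2.
\end{equation}
This is clear if $|V|=2$, and otherwise it is Corollary~\ref{cor:glue} applied to $f$ and $\iota_{k'}$. Some atom of length at most $d$ detects $f$, so the least level satisfies $3\le\rho_{\min}\le d$. Levels change by at most $d-2$ along an edge of $\Gamma_d$, so they are all finite by Lemma~\ref{lem:connected}. Let $\rho_{\max}$ be the largest level, and put $\Delta=\rho_{\max}-\rho_{\min}$.

Some atom of length at most $d$ detects $g$. Glue it to a shortest atom that detects $f$ and contains one of its terms. This gives an atom that detects both functions and has length at most
\begin{equation}\label{eq:length}
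    \rho_{\max}+d-2\le\Delta+2d-2.
\end{equation}

\emph{Packing.} Let $h\ge1$ be an integer. Suppose that $x_1,\dots,x_t\in\Omega$ have orders greater than $h$, and that $\rho(x_{i+1})\ge\rho(x_i)+2h-1$ for $i<t$. We claim that
\begin{equation}\label{eq:packing}
    (h+1)^t\le p.
\end{equation}
We use the pigeonhole argument familiar from dissociated sets~\cite{taovu}. If~\eqref{eq:packing} fails, two of the sums $\sum_ic_ix_i$ with $0\le c_i\le h$ coincide. Their difference gives a nonempty relation in which each $x_i$ occurs with only one sign and at most $h$ times. Let $V$ be an atom in this relation, and suppose that it involves $j$ of the $x_i$. Then $j\ge2$, since the orders exceed $h$. By~\eqref{eq:lipschitz}, the levels in $V$ differ by at most $|V|-2\le jh-2$. But its extreme levels differ by at least
\[
    (j-1)(2h-1)=jh-1+(j-2)(h-1)>jh-2.
\]
This proves the claim.

\emph{The case $d=3$.} Levels change by at most one along an edge, so every integer from $3$ to $\rho_{\max}$ is a level. Taking $h=1$ in~\eqref{eq:packing} gives $\rho_{\max}-2\le\log_2p$. By~\eqref{eq:length}, the required atom has length at most $\log_2p+3$.

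\emph{Frequencies of small order.} For general $d$, put $h=\lfloor\sqrt d\rfloor$, and call a frequency \emph{small} if its order is at most $h$. Let $x$ and $y$ be small, with a common prime factor in their orders. Write $ax=by\ne0$, where $|a|$ and $|b|$ are at most half the orders of $x$ and $y$. This gives a relation of length at most $h$, and every atom in it involves both frequencies. Hence $|\rho(x)-\rho(y)|\le h$.

Now consider a path of small frequencies in $\Gamma_d$. Repeatedly delete the vertices between two whose orders have a common factor. We obtain a list with the same endpoints in which two orders have a common factor exactly when they are consecutive. Each order occurs at most twice and is an odd number in $[3,h]$, so the list has at most $h$ terms. The levels of the endpoints therefore differ by at most $h^2\le d$.

It follows that every interval $[\tau,\tau+3d]\subseteq[\rho_{\min},\rho_{\max}]$ contains the level of a frequency that is not small. Indeed, take a shortest path in $\Gamma_d$ from the levels at most $\tau$ to the levels at least $\tau+3d$. Its interior vertices have levels inside the interval. The first has level at most $\tau+d-2$, and the last has level at least $\tau+2d+2$. So they are not all small.

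\emph{Conclusion.} The range $[\rho_{\min},\rho_{\max}]$ contains $t=\lfloor(\Delta+2d)/(5d)\rfloor$ intervals of length $3d$ separated by gaps of length $2d\ge2h-1$. Choose a frequency that is not small for each interval. Since $h+1>\sqrt d$, inequality~\eqref{eq:packing} gives $t\le2\log_dp$. Hence
\[
    \Delta+2d<5d(t+1)\le10\,d\log_dp+5d\le15\,d\log_dp,
\]
and~\eqref{eq:length} completes the proof.
\end{proof}

\subsection{Signals with hidden relative handedness}

For the lower bound we use a low-pass band followed by a geometric progression. All phases are zero except at two frequencies, and no short atom contains both.

\begin{proposition}[Lower-bound construction]\label{prop:lower}
Let $h\ge2$ be an integer, and let $p\ge h^4$ be odd. There is an identifiable signal with
\[
    \dc\le h+1,\qquad \dd\le h+4,\qquad \dpr\ge(h-1)\Bigl\lfloor\frac14\log_hp\Bigr\rfloor.
\]
\end{proposition}

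\begin{proof}
Put $r=\lfloor\frac12\log_hp\rfloor\ge2$, and write $p=Bh^r+c$ with $0\le c<h^r$. Then $B\ge h^r$, so $c<B$ and $B\ge4$. Let
\[
    S=\{1,2,\dots,B\}\cup\{Bh,Bh^2,\dots,Bh^{r-1}\}\subseteq\{1,\dots,q\}.
\]
Put $s=\lfloor r/2\rfloor=\lfloor\frac14\log_hp\rfloor$ and $b=Bh^s\in S$. Fix $\alpha$ with $\alpha/\pi$ irrational. Define real signals $\theta^+$ and $\theta^-$, with mean zero and support $\Omega=S\cup(-S)$, by
\[
    \hat\theta^\pm[1]=e^{i\alpha},\qquad
    \hat\theta^\pm[b]=e^{\pm i\alpha},\qquad
    \hat\theta^\pm[k]=1\quad(k\in S\setminus\{1,b\}).
\]

\emph{The unprojected orders.} Consider the relations
\[
    (1,k,-k-1),\qquad
    (\underbrace{Bh^{j-1},\dots,Bh^{j-1}}_{h},-Bh^j),\qquad
    (\underbrace{Bh^{r-1},\dots,Bh^{r-1}}_{h},c),
\]
where $1\le k<B$, $1\le j<r$, and the term $c$ is omitted if it is zero. All have length at most $h+1$. If none of them detects an odd function $F:\Omega\to\T$, then $F(k)=kF(1)$ on $S$ and $pF(1)=0$, so $F$ is trivial. Hence $\dc(\theta^+)\le h+1$. The atom $(1,1,-2)$ has the non-real monomial $e^{2i\alpha}$, so $\dd(\theta^+)\le h+4$ by Lemma~\ref{lem:compare}.

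\emph{Identifiability.} The frequency $1$ has order $p$, so $\Omega$ has one component. By Proposition~\ref{prop:upper} and Theorem~\ref{thm:structure}, the projected moments distinguish $\theta^+$ from every signal outside its dihedral orbit.

\emph{The projected order.} For the pair $(\theta^+,\theta^-)$ we have $f=2\alpha\iota_b$ and $g=2\alpha\iota_1$. Both are nontrivial, as one sees from $p$ copies of $b$ or of $1$. So the two signals lie in different dihedral orbits. By Theorem~\ref{thm:structure}, it remains to show that an atom $U$ in $\Omega$ that contains $\pm1$ and $\pm b$ has length at least $(h-1)s$.

Represent the terms of $U$ by integers in $[-q,q]$. Let $n_0$ be the number of terms in $[-B,B]$, and let $y$ be their sum, so that $|y|\le Bn_0$. For $1\le j<r$, let $m_j$ be the signed multiplicity of $Bh^j$. Then $|U|=n_0+\sum_j|m_j|$, and
\[
    y+\sum_{j=1}^{r-1}m_jBh^j=\kappa p
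\]
for some integer $\kappa$. Define integers $\lambda_r=-\kappa$ and $\lambda_j=m_j+h\lambda_{j+1}$ for $j=r-1,\dots,1$. Then $Bh\lambda_1=\kappa c-y$. Since $c<B$,
\[
    h|\lambda_1|\le|\lambda_r|+n_0,\qquad
    h|\lambda_{j+1}|\le|\lambda_j|+|m_j|\quad(1\le j<r).
\]
Adding these inequalities gives
\begin{equation}\label{eq:carries}
    (h-1)\sum_{j=1}^r|\lambda_j|\le|U|.
\end{equation}
Suppose that $\lambda_i=\lambda_j=0$ for some $i\le s<j$. Then
\[
    \sum_{u=i}^{j-1}m_uBh^u=Bh^i\lambda_i-Bh^j\lambda_j=0.
\]
The corresponding terms form a zero-sum subsequence of $U$ that contains $\pm b$ but not $\pm1$. This is impossible for an atom. So either $\lambda_1,\dots,\lambda_s$ are all nonzero, or $\lambda_{s+1},\dots,\lambda_r$ are all nonzero. Since $r-s\ge s$, inequality~\eqref{eq:carries} gives $|U|\ge(h-1)s$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ident}, \ref{thm:price} and~\ref{thm:generic}}\label{sec:proofs}

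\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Gaussian convolution is injective, and a finitely supported distribution is determined by its moments. So $\theta$ and $\theta'$ have the same projected distribution exactly when all their projected moments agree. By Theorem~\ref{thm:structure}, this means that they have the same mean and magnitudes, and that no atom detects both $f$ and $g$. Each atom lies in one component. By Proposition~\ref{prop:upper}, the last condition therefore holds exactly when, on each component, at least one of $f$ and $g$ is trivial. By Lemma~\ref{lem:tests}(1), this is~\eqref{eq:class}.

The signal $R_\ell\theta_i$ depends only on $\ell$ modulo the order of the subgroup generated by $\Omega_i$. These orders are pairwise coprime, so one shift realizes any choice of separate shifts of the $\theta_i$. The signals~\eqref{eq:class} thus form $2^c$ cyclic orbits. If $c\ge1$, the reflection pairs these orbits without fixed points.

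If $p$ is a prime power, every support has one component. Otherwise let $u\ne v$ be prime divisors of $p$. Take $\Omega=\{\pm p/u,\pm p/v\}$ and $\hat\theta[p/u]=\hat\theta[p/v]=e^{i\alpha}$, with $\alpha/\pi$ irrational. There are two components. Each contains an atom with a non-real monomial, so both are chiral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Part (1) follows from the last assertion of Theorem~\ref{thm:structure} and from $\dd\le\dpr$.

\emph{Upper bounds.} Let $\theta$ be identifiable, with $\dd(\theta)\le d$. Suppose first that every atom of length at most $\dd$ has a real monomial. If $\theta'$ has the same projected moments up to order $\dd$, then its monomials on these atoms have the same real parts and the same moduli as those of $\theta$. They are therefore equal. Hence the dihedral moments agree up to order $\dd$, and $\dpr=\dd\le d$.

Otherwise $\dc\le\dd\le d$ by Lemma~\ref{lem:compare}(2). Suppose that $\theta'$ has the same projected moments as $\theta$ in all orders up to $15\,d\log_dp$. By Theorem~\ref{thm:structure} and Proposition~\ref{prop:upper}, one of $f$ and $g$ is trivial on each component. So $\theta'$ has the form~\eqref{eq:class}, and it lies in $D_{2p}\cdot\theta$ because $\theta$ is identifiable. This proves the upper bound in (2). When $\dc=3$, the same argument gives $\dpr\le\log_2p+3$, and Lemma~\ref{lem:compare}(1) gives $\dd\le6$.

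\emph{Lower bounds.} For (3), take $h=2$ in Proposition~\ref{prop:lower}. For (2), put $h=d-4$. If $p\ge h^4$, that proposition gives
\[
    \mathcal P(p,d)\ge(d-5)\Bigl\lfloor\frac14\log_hp\Bigr\rfloor\ge\frac d6\cdot\frac18\log_dp.
\]

If $p<h^4$, then $\log_dp<4$, and it suffices to show that $\mathcal P(p,d)\ge d/4$. Let $B=\lceil p/(d-3)\rceil$, so that $2\le B\le q$. Take the support $\{\pm1,\dots,\pm B\}$, with $\hat\theta[1]=e^{i\alpha}$ as before and $\hat\theta[k]=1$ for $2\le k\le B$. This signal is identifiable, since its support has one component. The integer $p$ is a sum of at most $d-3$ integers from $[1,B]$. Together with the relations $(1,k,-k-1)$, this shows that $\dc\le d-3$. Hence $\dd\le d$ by Lemma~\ref{lem:compare}(1).

A relation of length less than $p/B$ in this support has sum zero in $\Z$. So the phase functions $\phi(k)+tk$, for $t\in\R$, give infinitely many signals with the same moments in all orders below $p/B$. Thus $\dpr\ge p/B\ge(d-3)/2\ge d/4$.
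\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $d=\dc(\theta)$. Since $\dd$ dihedral moments determine more than the mean and magnitudes, $\Omega$ contains an atom with length in $[3,\dd]$. If $\dd<d$, its monomial is non-real, which contradicts Lemma~\ref{lem:compare}(2). So $d\le\dd$.

Suppose that $\theta'$ has the same projected moments as $\theta$ up to order $2d-2$. Then no atom of length at most $2d-2$ detects both $f$ and $g$. Since $f+g=2\phi$, each atom in $\Omega$ with length in $[3,d]$ detects exactly one of them. By Corollary~\ref{cor:glue}, two such atoms that share a frequency up to sign detect the same one. By Lemma~\ref{lem:connected}, they all detect the same one. The other function is trivial by Lemma~\ref{lem:tests}(3), so $\theta'\in D_{2p}\cdot\theta$.

For sharpness, let $p=h^3$ and $\Omega=\pm\{1,h,h^2,2h^2\}$. Choose phases for which every atom in $\Omega$ of length at least three has a non-real monomial. Let $U_1$ consist of $h$ copies of $1$ and one copy of $-h$. Consider also the relation formed by $h$ copies of $h$ and one copy of $-h^2$, the relation formed by $h$ copies of $h^2$, and the triple $U_0=(h^2,h^2,-2h^2)$. As in Proposition~\ref{prop:lower}, these four relations show that $\dc\le h+1$, and $U_0$ then gives $\dd\le h+4$.

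Obtain $\theta'$ by changing only the phase at $\pm1$, in such a way that $\phi'(U_1)=-\phi(U_1)$. Then $U_1$ detects $f$ but not $g$, while $U_0$ detects $g$. Hence $\theta'\notin D_{2p}\cdot\theta$. Let $U$ be an atom that detects both functions. After negating $U$ if necessary, it contains $1$, and $U\ne U_1$. Reducing modulo $h$ shows that the multiplicity of $1$ in $U$ is a multiple of $h$. If it is at least $2h$, then $|U|\ge2h$.

Otherwise the multiplicity is $h$, and $U$ does not contain $-h$, since it does not contain $U_1$. Reducing modulo $h^2$ shows that $U$ has at least $h-1$ copies of $h$. These $2h-1$ terms have sum $h^2\ne0$, so again $|U|\ge2h$. Therefore $2h\le\dpr\le2\dc-2\le2h$, and equality holds throughout.
\end{proof}

\section{Finite-sample consequences}\label{sec:finite}

\subsection{From recovery order to sample complexity}

The link between moments and sample complexity is known~\cite{abbe2018,bandeira2023,bandeira2020}. We record the form that gives Corollary~\ref{cor:sample} its precise meaning. The signal and its length are fixed as $\sigma\to\infty$.

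\begin{lem}[Moment principle]\label{lem:sample}
Let $\mathsf m$ be one of the three models, and suppose that $d=d_{\mathsf m}(\theta)$ is finite.
\begin{enumerate}
\item If $n/\sigma^{2d}\to\infty$, then a least-squares fit to the debiased empirical moments up to order $d$ converges in probability to the target orbit.
\item There is a signal $\theta'$ outside the target orbit such that, if $n/\sigma^{2d}\to0$, the total variation distance between the $n$-sample distributions of $\theta$ and $\theta'$ tends to zero.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Hermite polynomials of the observations give unbiased estimators of $T^{(j)}_{\mathsf m}$ with variance $O(\sigma^{2j}/n)$. The map from signals to their first $d$ moments is continuous. It is also proper, because the squared norm of a signal is a polynomial in its first two moments. The minimizers therefore converge in probability to the fiber of this map through $\theta$, which is the target orbit.

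(2) Choose $\theta'$ outside the orbit with the same moments up to order $d-1$. Let $X$ and $X'$ be the noiseless observations after subtracting their common mean, and let $a$ bound their norms. Let $P$ and $Q$ be the corresponding noisy densities, and let $N$ be the density of the noise. Jensen's inequality gives $Q\ge e^{-a^2/2\sigma^2}N$. Expanding the Gaussian kernel gives
\[
    \chi^2(P,Q)\le e^{a^2/2\sigma^2}\int\frac{(P-Q)^2}{N}
    =e^{a^2/2\sigma^2}\sum_{j\ge d}\frac{\|\E X^{\otimes j}-\E X'^{\otimes j}\|_F^2}{j!\,\sigma^{2j}}
    =O(\sigma^{-2d}).
\]
The divergence for $n$ samples is $(1+\chi^2(P,Q))^n-1$, which tends to zero.
\end{proof}

Corollary~\ref{cor:sample} follows from Lemma~\ref{lem:sample} and Theorem~\ref{thm:price}(3).

\subsection{A small example}

The first odd length that is not a prime power already shows the largest possible gap. Let $p=15$, let $\alpha/\pi$ be irrational, and put
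\[
    \theta^\pm[j]=\cos\Bigl(\frac{2\pi j}3+\alpha\Bigr)+\cos\Bigl(\frac{2\pi j}5\pm\alpha\Bigr)+\cos\Bigl(\frac{4\pi j}5\Bigr).
\]
The components are $\{\pm5\}$ and $\{\pm3,\pm6\}$. The atoms $(5,5,5)$, $(3,3,-6)$ and $(3,6,6)$ show that $\dc=3$. The first two have non-real monomials, so both components are chiral. The signal $\theta^-$ is obtained from $\theta^+$ by reflecting the second component alone. Thus
\[
    \dc(\theta^+)=3,\qquad\dd(\theta^+)=6,\qquad\dpr(\theta^+)=\infty.
\]
On the order of $\sigma^{12}$ dihedral observations distinguish these two signals, but their projected observations have identical distributions.

\section{Discussion and outlook}\label{sec:discussion}

\subsection{A continuous analogue: the exact constant on \texorpdfstring{$\mathrm{SO}(2)$}{SO(2)}}

Consider the continuous model of~\cite[Section~5.1]{source}. Signals are real trigonometric polynomials of degree at most $K$, rotations are uniform in $\mathrm{SO}(2)$, and $(\Pi\theta)(x)=\theta(x)+\theta(-x)$. We define the three recovery orders as before, with $\mathrm{SO}(2)$ and $\mathrm O(2)$ in place of the cyclic and dihedral groups. Relations are now sequences of nonzero integers with sum zero.

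Lemmas~\ref{lem:unproj}, \ref{lem:tests}, \ref{lem:compare} and~\ref{lem:link}, Corollary~\ref{cor:glue}, and Theorem~\ref{thm:structure} hold with the same proofs. The trivial phase functions are now $k\mapsto tk$ with $t\in\R$, and~\eqref{eq:subsets} needs only the absence of elements of order two. Lemma~\ref{lem:connected} holds for every support once the condition on orders is dropped from $\Gamma_d$. To see this, take $F(k)=k\bmod2\pi$ on $\Omega'$, and note that any two nonzero integers have a common nonzero multiple. The argument leading to~\eqref{eq:length} then shows that every signal is identifiable.

\begin{proposition}[Signals determined by their bispectrum]
Let $K\ge4$. Every signal of degree at most $K$ with $\dc=3$ has $\dd\le6$. The largest value of $\dpr$ among these signals lies between
\[
    \lfloor\log_2K\rfloor+2\qquad\text{and}\qquad\log_2K+\log_2\log_2K+O(1).
\]
\end{proposition}

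\begin{proof}
The bound on $\dd$ is Lemma~\ref{lem:compare}(1). For the upper bound on $\dpr$, follow the case $d=3$ of Proposition~\ref{prop:upper}. Choose one positive frequency at each of the $t=\rho_{\max}-2$ levels. The packing argument shows that their subset sums are distinct. These sums lie in $[0,tK]$, so $2^t\le tK+1$ and $t\le\log_2K+\log_2\log_2K+O(1)$. By~\eqref{eq:length}, an atom of length at most $t+3$ detects both functions.

For the lower bound, let $r=\lfloor\log_2K\rfloor$ and $\Omega=\pm\{1,2,4,\dots,2^r\}$. The atoms $(2^j,2^j,-2^{j+1})$ show that $\dc=3$. Let $\theta^\pm$ have phase $\alpha$ at $1$, phase $\pm\alpha$ at $2^r$, and phase zero at the other positive frequencies, with $\alpha/\pi$ irrational. Then $f$ and $g$ are both nontrivial, and an atom $U$ that detects both must contain $\pm1$ and $\pm2^r$.

Let $m_j$ be the signed multiplicity of $2^j$ in $U$, and put $\lambda_j=\sum_{i\ge j}m_i2^{i-j}$. Then $\lambda_0=0$, while $\lambda_1,\dots,\lambda_r$ are nonzero because $U$ is an atom. Since $m_r=\lambda_r$ and $m_j=\lambda_j-2\lambda_{j+1}$ for $j<r$,
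\[
    |U|\ge|\lambda_r|+\sum_{j=0}^{r-1}\bigl(2|\lambda_{j+1}|-|\lambda_j|\bigr)
    =2|\lambda_r|+\sum_{j=1}^r|\lambda_j|\ge r+2.\qedhere
\]
\end{proof}

Thus the worst case is $(1+o(1))\log_2K$. The six frequencies $1,2,4,8,16,32$ already give a signal with $\dd\le6$ and $\dpr\ge7$.

\subsection{Future work}

Three questions are left open. First, for signals on $\Z/p$ with $\dc=3$, we have located the coefficient of $\log_2p$ only between $1/4$ and $1$. It may depend on the arithmetic of $p$. Second, the identity~\eqref{eq:subsets} fails for even lengths, because a subsequence can have sum $p/2$. A version of Theorem~\ref{thm:structure} for the model of~\cite{weicht2026} must account for such subsequences. Third, our lower bounds use Fourier coefficients that vanish exactly. It would be useful to know over what range of noise levels the gap persists when these coefficients are only small.

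The mechanism also suggests a question for cryo-EM. In our examples, two chiral features are attached to a mirror-symmetric scaffold, and projection makes their relative handedness much harder to estimate than the features themselves. We do not know whether tomographic projections of three-dimensional volumes can have the same effect.

\end{document}
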